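# Intersection Attention is a Non-Reflexive Kernel Machine of Type 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Wright and Gonzalez described attention as a kernel machine on a pair of Banach spaces and trained Transformers with five kernels, among them an exponentiated intersection kernel. We ask how good the Banach space can be for each kernel. We normalize every row of attention to have maximum one, require bounded feature maps, and measure the space by its type-2 constant, which governs norm-based generalization bounds. For the intersection kernel in head dimension $d$, no reflexive space works. We construct a space that does, with feature norms at most 2 and type-2 constant $O(\sqrt{d\log d})$ for every set of keys. We prove that this order is optimal, however large the feature norms are allowed to be. The construction applies to every bounded product of quasiseparable kernels. It also determines a quantity from Banach space theory: local $d$-structure forces almost isometric copies of $\ell_1^n$ for $n$ of order $d\log d$, and no larger. For comparison, the cost is bounded for the distance kernel, of order $\sqrt d$ for the quadratic kernel, and infinite for the softmax and RBF kernels once $d\ge5$.

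## 1 Introduction

An attention head (Vaswani et al., 2017) averages values with weights proportional to a kernel $\kappa(q,k)$ of a query and a key. Wright and Gonzalez (2021) read this kernel as the reproducing kernel of a pair of Banach spaces. They also tested four alternatives to the exponentiated dot product. The least familiar of these, the exponentiated intersection kernel

$$\kappa_{\rm EI}(q,k)=\exp\Big(\sum_{\ell=1}^d\min(q_\ell,k_\ell)\Big),$$

had the highest mean score on one of their two translation tasks.

Every bounded kernel has feature maps into some Banach space, so the existence of such maps says little. Margin bounds for a kernel machine need two further properties: bounded feature vectors, and cancellation in random sums of vectors of the feature space. Hilbert spaces have the second property automatically. In a Banach space it is measured by the type-2 constant.

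In this paper we ask how well these two requirements can be met together. Our main results answer the question for $\kappa_{\rm EI}$. The best type-2 constant has order $\sqrt{d\log d}$, uniformly in the number and size of the queries and keys, and the space cannot in general be reflexive. Thus Banach spaces are needed for this kernel, but they lie outside the reflexive class covered by the representer theorem of Wright and Gonzalez. We also find the order of growth for the other four kernels. It is not determined by whether the feature dimension is infinite.

Section 2 reviews earlier work, and Section 3 defines the cost of a kernel. Section 4 identifies the structure of intersection attention that we use. Section 5 states the upper and lower bounds, Section 6 compares the five kernels, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Background and Related Work

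### 2.1 Attention with general kernels

Tsai et al. (2019) treated attention as kernel smoothing. Rux et al. (2026) compare attention kernels by the largest identity matrix they can approximate. Up to factors depending only on $q$ or only on $k$, $\kappa_{\rm EI}$ is the Laplace kernel $\exp(-\|q-k\|_1/2)$. Langrené and Warin (2021) compute sums of such kernels by splitting them over $2^d$ orthants. One task below is to avoid this exponential factor.

### 2.2 Type and learning in Banach spaces

The *type-2 constant* $T_2(F)$ of a real Banach space $F$ is the least $T$ such that

$$\mathbb E\Big\|\sum_i\varepsilon_iu_i\Big\|^2\le T^2\sum_i\|u_i\|^2$$

for all finite families $u_i\in F$. The $\varepsilon_i$ are independent random signs. Type $p$ is defined with $(\sum_i\|u_i\|^p)^{2/p}$ on the right, and *nontrivial type* means type $p$ for some $p>1$.

Linear functionals on the unit ball are learnable at every margin exactly when the space has nontrivial type (Gurvits, 2001; Mendelson and Schechtman, 2004). Ivanov et al. (2026) use feature maps into such spaces to study distance classifiers. Ashlagi et al. (2026) show that some learnable classes have no such feature maps.

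### 2.3 Non-reflexive spaces

James (1964) proved that every non-reflexive space contains almost isometric copies of $\ell_1^2$. He later constructed a non-reflexive space of type 2 (James, 1978). Pisier and Xu (1987) obtained such spaces by interpolating between bounded variation and the supremum norm.

Davis, Johnson and Lindenstrauss (1976) introduced higher degrees of non-reflexivity and related them to copies of $\ell_1^n$. A space $F$ has *local $d$-structure* if there is an $M$ such that, for every $N$, there are $u_k\in F$ and $v_q\in F^*$ with

$$\|u_k\|\le M,\qquad\|v_q\|\le1,\qquad\langle v_q,u_k\rangle=\prod_{\ell=1}^d\mathbf 1[q_\ell\le k_\ell]\qquad(q,k\in\{1,\dots,N\}^d).\tag{1}$$

See also Davis and Lindenstrauss (1976) and Farahat (1977). Iterating a one-dimensional construction over the $d$ coordinates loses a constant factor at each step. For the dimension of the copy of $\ell_1^n$ that (1) forces, the best earlier bounds we know are linear in $d$ from below and exponential from above.

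## 3 Bounded feature maps and their cost

**Definition 1 (Representations).** A *representation* of a kernel $A:X\times Y\to\mathbb R$ consists of a Banach space $F$ and bounded maps $\Phi_X:X\to F^*$ and $\Phi_Y:Y\to F$ such that

$$A(q,k)=\langle\Phi_X(q),\Phi_Y(k)\rangle .$$

Its *size* is $\sup_q\|\Phi_X(q)\|\cdot\sup_k\|\Phi_Y(k)\|$. It is a *$(T,M)$-representation* if $T_2(F)\le T$ and its size is at most $M$. The *cost* $\tau(A)$ is the infimum of $TM$, or $\infty$ if there is no such representation.

*Remark 1.* Replace $F$ by the closed span of the key features, modulo the vectors annihilated by every query feature. This increases neither $T$ nor $M$. Then $F$ and $F^*$ are spaces of functions on $X$ and $Y$, and they form a pair of reproducing kernel Banach spaces with kernel $A$.

*Remark 2.* The ball $\mathcal B\subset F^*$ of radius $\sup_q\|\Phi_X(q)\|$ contains every row of $A$. For any keys $k_1,\dots,k_m$, its Rademacher complexity satisfies

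$$\mathbb E\sup_{v\in\mathcal B}\frac1m\sum_{i=1}^m\varepsilon_i\langle v,\Phi_Y(k_i)\rangle\le\frac{TM}{\sqrt m}.\tag{2}$$

So $\tau(A)$ is the best constant that type 2 can supply in this bound.

Attention weights do not change when a row of the kernel is rescaled. We fix the scale by dividing each row by its maximum, as numerically stable implementations of softmax do.

**Definition 2 (Cost of an attention kernel).** Let $\kappa\ge0$ be a kernel on $\mathbb R^d\times\mathbb R^d$, and let $Y\subset\mathbb R^d$ be a finite or infinite set of keys. Put

$$\bar\kappa_Y(q,k)=\frac{\kappa(q,k)}{\sup_{k'\in Y}\kappa(q,k')}\qquad(k\in Y)$$

for all $q\in\mathbb R^d$ for which the denominator is positive and finite. The cost of $\kappa$ in head dimension $d$ is $\tau_d(\kappa)=\sup_Y\tau(\bar\kappa_Y)$.

## 4 Intersection attention as a product of quasiseparable kernels

We use a variant of the quasiseparable matrices of Eidelman and Gohberg (1999). An *interval* of a linear order is an order-convex subset, possibly empty.

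**Definition 3 (Quasiseparable kernels).** A kernel on $X\times Y$ is *$\rho$-quasiseparable* if there is a linear order on the disjoint union $X\sqcup Y$ with the following property. For every interval $J$, the kernel has rank at most $\rho$ on each of

$$(X\cap J)\times(Y\setminus J)\qquad\text{and}\qquad(X\setminus J)\times(Y\cap J).$$

**Proposition 1.** *For $\kappa=\kappa_{\rm EI}$ and every $Y$, the kernel $\bar\kappa_Y$ is a pointwise product of $d$ kernels, each 2-quasiseparable. For $Y=\mathbb R^d$ it equals*

$$E_d(q,k)=\prod_{\ell=1}^d\min(1,e^{k_\ell-q_\ell}),$$

*which has no representation in a reflexive space.*

*Proof.* Order queries and keys by their $\ell$th coordinate, breaking ties arbitrarily. Then $e^{\min(q_\ell,k_\ell)}$ equals $e^{q_\ell}$ when $q$ precedes $k$, and $e^{k_\ell}$ otherwise. Each rectangle in Definition 3 therefore splits into two pieces of rank at most one. The normalization rescales rows, so it can be absorbed into the first factor.

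The last claim is Grothendieck's double limit argument. Take $q^i=(i,\dots,i)$ and $k^j=(j,\dots,j)$. The two iterated limits of $E_d(q^i,k^j)$ are 1 and 0. In a reflexive space, subsequences of the features would converge weakly to some $v$ and $u$, and both limits would equal $\langle v,u\rangle$. ∎

*Remark 3.* The kernel $\kappa_{\rm EI}=\prod_\ell\min(e^{q_\ell},e^{k_\ell})$ is symmetric and positive semidefinite. Hilbert spaces fail here because the features of the normalized kernel must be bounded.

*Remark 4.* A *threshold kernel* $\mathbf 1[f(q)\le g(k)]$ is also 2-quasiseparable: order by the values of $f$ and $g$, with queries first in a tie. A causal mask therefore adds one factor, and a sliding window adds two. Key biases and temperatures add none.

## 5 The best feature space for intersection attention

### 5.1 A representation theorem for quasiseparable products

Below, $C$ denotes an absolute constant that may change from line to line.

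**Theorem 1.** *Let $A$ be a pointwise product of $d$ kernels, each $\rho$-quasiseparable for its own order, and suppose $|A|\le1$. Then $A$ has a representation of size at most 2 in a space $F$ with*

$$T_2(F)\le C\sqrt{\rho\,d\log(d+1)}.$$

*Proof.* See Appendix A. ∎

Only the product is assumed bounded. This matters for attention, because the normalization couples all coordinates and the individual factors can be arbitrarily large.

The norm is built one coordinate at a time. For each interval, it measures the keys inside as seen by the queries outside, and the reverse, as in the fast multipole method (Greengard and Rokhlin, 1987). These measurements are combined by a variation norm of Pisier–Xu type with a large exponent $r$. The main estimate shows that one coordinate costs only a factor $r^{C/r}$. Khintchine's inequality, which costs $\sqrt r$, is used only once. For fixed $\rho$ the total is $\sqrt r\,r^{Cd/r}$, and we take $r$ of order $d\log d$.

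### 5.2 A matching lower bound

We say that $F$ *contains $\ell_1^n$ almost isometrically* if, for each $\eta>0$, there are $y_1,\dots,y_n$ in its unit ball with $\|\sum_ia_iy_i\|\ge(1-\eta)\sum_i|a_i|$ for all real $a_i$. This implies $T_2(F)\ge\sqrt n$.

**Theorem 2.** *Let $d$ be sufficiently large and let $n=\lfloor\frac1{10}d\log_2d\rfloor$. Suppose that $E_d$ has a representation in $F$, of any size, or that $F$ has local $d$-structure. Then $F$ contains $\ell_1^n$ almost isometrically.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *As $d\to\infty$:*

1. *$\tau_d(\kappa_{\rm EI})=\Theta(\sqrt{d\log d})$.*
2. *The infimum of $T_2(F)$ over spaces with local $d$-structure is $\Theta(\sqrt{d\log d})$.*
3. *The largest $n$ such that every space with local $d$-structure contains $\ell_1^n$ almost isometrically is $\Theta(d\log d)$.*

*Proof.* The lower bounds follow from Theorem 2, since every representation of $E_d$ has size at least one. For the upper bounds, apply Theorem 1 to $\bar\kappa_Y$ and to $\prod_\ell\mathbf 1[q_\ell\le k_\ell]$ on $\mathbb N^d\times\mathbb N^d$, and use $n\le T_2(F)^2$. ∎

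*Remark 5.* The logarithm is not visible in the rows of $E_d$. They are mixtures of indicators of orthants, a class of VC dimension $d$, so their Rademacher complexity is $O(\sqrt{d/m})$. Theorem 2 finds the extra factor elsewhere in the feature space.

*Remark 6.* For $n$ given queries, the space $\ell_\infty^n$ has cost $O(\sqrt{\log n})$ for any kernel bounded by one. Theorem 1 covers the whole continuum of queries at once. We have not optimized its constant.

## 6 Does the choice of kernel change the geometry?

**Proposition 2.** *The five kernels tested by Wright and Gonzalez have the costs in Table 1, for any scale $\beta>0$ and offset $b\in\mathbb R$.*

**Table 1.** Cost in head dimension $d$.

| Kernel | $\kappa(q,k)$ | $\tau_d(\kappa)$ |
|---|---|---|
| L2 distance | $\beta\lVert q-k\rVert_2$ | between 1 and 7 |
| Quadratic | $(\beta\,q\cdot k+b)^2$ | $\Theta(\sqrt d)$ |
| Exponentiated intersection | $\exp\sum_\ell\min(q_\ell,k_\ell)$ | $\Theta(\sqrt{d\log d})$ |
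| Exponentiated dot product | $\exp(\beta\,q\cdot k)$ | finite for $d\le2$, infinite for $d\ge5$ |
| RBF | $\exp(-\beta\lVert q-k\rVert_2^2)$ | finite for $d\le2$, infinite for $d\ge5$ |

*Proof.* See Appendix C. ∎

The infinite entries are a short consequence of an estimate of Yao (2026). They do not mean that softmax attention is unlearnable. They mean that its generalization, uniformly over queries, cannot be deduced from the type of a feature space.

The last three kernels all have infinite feature dimension, yet their costs differ sharply. The intersection kernel is within a factor $\sqrt{\log d}$ of the finite-dimensional quadratic kernel. For $d\ge5$ and suitable keys, the other two have no representation in any space of nontrivial type.

## 7 Conclusion

Intersection attention has bounded feature maps into a space with type-2 constant of order $\sqrt{d\log d}$. This order cannot be improved, and the space cannot in general be reflexive. We leave open (1) the exact head dimension at which the softmax and RBF costs become infinite, which Proposition 2 places between 3 and 5, and (2) whether the quantity in part 3 of Corollary 1 is asymptotic to a constant times $d\log d$.

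## References

Y. Ashlagi, R. Livni, S. Moran, and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, 2014.

W. J. Davis, W. B. Johnson, and J. Lindenstrauss. The $\ell_1^n$ problem and degrees of non-reflexivity. *Studia Math.*, 55:123–139, 1976.

W. J. Davis and J. Lindenstrauss. The $\ell_1^n$ problem and degrees of non-reflexivity II. *Studia Math.*, 58:179–196, 1976.

Y. Eidelman and I. Gohberg. On a new class of structured matrices. *Integral Equations Operator Theory*, 34:293–324, 1999.

D. Eisenstat and D. Angluin. The VC dimension of $k$-fold union. *Inform. Process. Lett.*, 101:181–184, 2007.

J. Farahat. On the problem of $k$ structure. *Israel J. Math.*, 28:141–150, 1977.

R. L. Graham, B. L. Rothschild, and J. H. Spencer. *Ramsey Theory*. Wiley, second edition, 1990.

L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 73:325–348, 1987.

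L. Gurvits. A note on a scale-sensitive dimension of linear bounded functionals in Banach spaces. *Theoret. Comput. Sci.*, 261:81–90, 2001.

G. Ivanov, A. Jung, and M. Naszódi. The VC dimension of partial concept classes via Radon's theorem. arXiv:2607.10751, 2026.

R. C. James. Uniformly non-square Banach spaces. *Ann. of Math.*, 80:542–550, 1964.

R. C. James. Nonreflexive spaces of type 2. *Israel J. Math.*, 30:1–13, 1978.

N. Langrené and X. Warin. Fast multivariate empirical cumulative distribution function with connection to kernel density estimation. *Comput. Statist. Data Anal.*, 162, 2021.

S. Mendelson and G. Schechtman. The shattering dimension of sets of linear functionals. *Ann. Probab.*, 32:1746–1770, 2004.

G. Pisier and Q. Xu. Random series in the real interpolation spaces between the spaces $v_p$. In *Geometrical Aspects of Functional Analysis*, Lecture Notes in Math. 1267. Springer, 1987.

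N. Rux, J. Hertrich, and S. Neumayer. Quasi linear kernel attention with infinite capacity. arXiv:2609.35349, 2026.

I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44:522–536, 1938.

Y.-H. H. Tsai, S. Bai, M. Yamada, L.-P. Morency, and R. Salakhutdinov. Transformer dissection. In *EMNLP*, 2019.

A. Vaswani et al. Attention is all you need. In *NeurIPS*, 2017.

M. A. Wright and J. E. Gonzalez. Transformers are deep infinite-dimensional non-Mercer binary kernel machines. arXiv:2106.01506, 2021.

J. Yao. Strong Banach property (T) for $\mathrm{SL}_3(\mathbb R)$. arXiv:2611.30842, 2026.

## A Proof of Theorem 1

### A.1 Preliminaries

Throughout this appendix, $r\ge30$ is an even integer, and $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$ for a random variable $Z$. A maximum over the empty set is zero.

**Lemma 1.** *Having a $(T,M)$-representation is preserved by finite convex combinations of kernels. If every finite submatrix of $A$ has a $(T,M)$-representation, then so does $A$.*

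*Proof.* Scale all representations so that $\|\Phi_X\|\le1$ and $\|\Phi_Y\|\le M$. For a convex combination with weights $\lambda_i$, take the $\ell_2$-sum of the spaces and multiply both $i$th feature maps by $\sqrt{\lambda_i}$.

For the second claim, extend each finite feature map by zero. Take an ultraproduct along an ultrafilter refining the inclusion order on finite submatrices. The pairing identities, norm bounds and type inequalities all pass to the limit. ∎

The next lemma uses the classical choice of points maximizing a determinant. Applying it to powers of a function is a familiar device; compare Barvinok (2014).

**Lemma 2.** *Let a finite matrix on $Q\times K$ be a pointwise product of $d$ matrices of rank at most $\rho$. Put $D=\binom{r+\rho-1}{\rho-1}^d$. For functions $f_i:Q\to\mathbb R$ in its column span,*

$$\Big\|\max_Q\Big|\sum_i\varepsilon_if_i\Big|\,\Big\|_r\le\sqrt r\,D^{1/r}\Big(\sum_i\max_Q|f_i|^2\Big)^{1/2}.$$

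*Proof.* There are maps $\psi_\ell:Q\to\mathbb R^\rho$ such that every $f$ in the column span is multilinear in $\psi_1(q),\dots,\psi_d(q)$. Thus $f^r$ is a polynomial that is homogeneous of degree $r$ in each $\psi_\ell(q)$. The functions $f^r$ therefore span a space of dimension $D'\le D$.

Take a basis $g_a$ of this space and points $q_1,\dots,q_{D'}$ maximizing $|\det(g_a(q_b))|$. By Cramer's rule, evaluation at any point of $Q$ is a combination of the evaluations at the $q_b$, with coefficients in $[-1,1]$. Hence $\max_Q|f|^r\le\sum_bf(q_b)^r$. Apply this to $f=\sum_i\varepsilon_if_i$, and use Khintchine's inequality $\|\sum_i\varepsilon_it_i\|_r\le\sqrt r(\sum_it_i^2)^{1/2}$ at each $q_b$. ∎

### A.2 The estimate for one coordinate

Let $\Omega$ be a nonempty finite linear order. A *profile* is a pair $p=(\gamma,\omega)$ of nonnegative functions on the intervals of $\Omega$, both vanishing on the empty interval. Define

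$$V_m(\omega)=\max_{J_1,\dots,J_m}\Big(\frac1m\sum_{a=1}^m\omega(J_a)^2\Big)^{1/2},\qquad
\Lambda(p)=\Big((\max\gamma)^r+\sum_{j\ge0}\big(2^{j/4}V_{2^j}(\omega)\big)^r\Big)^{1/r}.$$

The first maximum is over pairwise disjoint intervals, which may be empty. The series converges because $V_m(\omega)=O(m^{-1/2})$.

The functional $\Lambda$ is monotone, positively homogeneous and subadditive. Its square is the $\ell_{r/2}$-norm of a sequence of sublinear functions of $p^2$. So, with operations on profiles taken pointwise,

$$\Lambda\Big(\big(\textstyle\sum_ip_i^2\big)^{1/2}\Big)^2\le\sum_i\Lambda(p_i)^2.\tag{A.1}$$

Call a profile *coherent* if:

- $\omega(J)\le\sum_a\omega(J_a)$ whenever the interval $J$ is a disjoint union of intervals $J_a$;
- $\gamma(I)\le\gamma(B)+\omega(J_1)+\omega(J_2)$ whenever the interval $B$ is the disjoint union of intervals $J_1,I,J_2$.

**Lemma 3.** *Let $\tilde p=(\tilde\gamma,\tilde\omega)$ be a random coherent profile and $p=(\gamma,\omega)$ a deterministic profile. Suppose that $\|\tilde\gamma(J)\|_r\le\gamma(J)$ and $\|\tilde\omega(J)\|_r\le\omega(J)$ for every interval $J$. Then*

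$$\|\Lambda(\tilde p)\|_r\le r^{C_0/r}\Lambda(p),$$

*where $C_0$ is an absolute constant.*

*Proof.* The proof is by chaining. Put

$$a_i=2^{i/4}V_{2^i}(\omega),\qquad b_j=\sup_{i\ge0}2^{-|i-j|/12}a_i.$$

Since $\sum_{t\in\mathbb Z}2^{-|t|r/12}\le2$,

$$\sum_jb_j^r\le2\sum_ia_i^r.\tag{A.2}$$

Fix $j\ge0$, and write $m=2^j$ and $H=2^{-j/4}b_j$. The definition of $b_j$ gives

$$V_{2^um}(\omega)\le2^{-u/6}H\quad(u\ge0),\qquad V_{2^{-u}m}(\omega)\le2^{u/3}H\quad(0\le u\le j).\tag{A.3}$$

*Step 1: nested partitions.* By (A.3), the intervals with $\omega(J)>2^{-u/6}H$ do not include $2^um$ pairwise disjoint ones. Greedily choosing the smallest right endpoint therefore gives a set $P_u$ of fewer than $2^um$ points that meets all of them.

Let $\nu$ be the uniform probability measure on $\Omega$ plus $\sum_{u\ge0}4^{-u}\sum_{x\in P_u}\delta_x$. Its total mass is at most $3m$, and

$$\nu(J)<4^{-u}\quad\Longrightarrow\quad\omega(J)\le2^{-u/6}H.\tag{A.4}$$

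Call $x\in\Omega$ *$u$-marked* if the real interval $\big(\nu\{y<x\},\,\nu\{y\le x\}\big]$ contains a multiple of $4^{-u}$. Let $\mathcal P_u$ be the partition of $\Omega$ whose cells are the $u$-marked singletons and the *gaps*, meaning the maximal nonempty intervals of unmarked points. These partitions have the following properties.

- $\mathcal P_{u+1}$ refines $\mathcal P_u$, and $|\mathcal P_u|\le7m4^u$.
- A gap of $\mathcal P_u$ has mass less than $4^{-u}$. It contains at most three $(u+1)$-marked points, so it splits into at most seven cells of $\mathcal P_{u+1}$.
- For large $u$, every point is marked.

*Step 2: fine scales.* Let $\mathcal G_u$ consist of the cells of $\mathcal P_{u+1}$ that lie in a gap of $\mathcal P_u$. Put

$$Z_u=\Big(\frac1m\sum_{G\in\mathcal G_u}\tilde\omega(G)^r\Big)^{1/r}.$$

By (A.4),

$$\|Z_u\|_r\le(28\cdot4^u)^{1/r}\,2^{-u/6}H\le2\cdot2^{-u/12}H.$$

Set $U=\lceil12\log_2(500r)\rceil$, $R=7\cdot4^U$ and $Z=14\sum_{u\ge U}Z_u$. Then

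$$\|Z\|_r\le H/r,\qquad|\mathcal P_U|\le Rm,\qquad R\le r^C.$$

For an interval $J$, let $J^u$ be the union of the cells of $\mathcal P_u$ contained in $J$. This is an interval, and $J\setminus J^u$ lies in at most two gaps. So $J^{u+1}\setminus J^u$ is a union of at most 14 members of $\mathcal G_u$. Coherence gives

$$\tilde\omega(J)\le\tilde\omega(J^U)+14\sum_{u\ge U}\max\{\tilde\omega(G):G\in\mathcal G_u,\ G\subset J\}.\tag{A.5}$$

Disjoint intervals use different cells $G$. For $m$ disjoint intervals, the quadratic mean of the $u$th maxima is at most their $r$th power mean, and hence at most $Z_u$.

Call a nonempty interval a *block* if it is a union of cells of $\mathcal P_U$. We have shown that

$$V_m(\tilde\omega)\le\max_{(B_a)}\Big(\frac1m\sum_a\tilde\omega(B_a)^2\Big)^{1/2}+Z,\tag{A.6}$$

where the maximum is over families of at most $m$ disjoint blocks.

*Step 3: the coarse scale.* Let $n(B)$ be the number of cells in the block $B$. Let $\xi(B)=\tilde\omega(B)/\omega(B)$, with $0/0=0$, so that $\mathbb E\,\xi(B)^r\le1$. At most $Rm$ blocks have any given value of $n(B)$. Therefore

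$$W=\frac1m\sum_B\frac{\xi(B)^r}{n(B)^2}\qquad\text{satisfies}\qquad\mathbb EW\le2R.$$

Fix a family $(B_a)$ as in (A.6), and write $[x]_s=(\frac1m\sum_ax(B_a)^s)^{1/s}$. Define $s$ by $1/s=1/2-3/r$. Since $\sum_an(B_a)\le Rm$, Hölder's inequality gives

$$[\tilde\omega]_2\le[\omega]_s\,[\xi n^{-2/r}]_r\,[n^{2/r}]_{r/2}\le[\omega]_s\,W^{1/r}R^{2/r}.$$

By (A.3), $[\omega]_2\le H$. If $2^i\le t<2^{i+1}$ and $t\le m$, the $t$th largest of the numbers $\omega(B_a)$ is at most $V_{2^i}(\omega)\le(2m/t)^{1/3}H$. Summing over $t$ gives

$$[\omega]_{5/2}\le(6\cdot2^{5/6})^{2/5}H\le3H.$$

Now $1/s=(1-\theta)/2+2\theta/5$ with $\theta=30/r\le1$. Another application of Hölder's inequality gives $[\omega]_s\le3^{30/r}H$.

These bounds hold for every family $(B_a)$. By (A.6),

$$\|V_m(\tilde\omega)\|_r\le(2\cdot3^{30}R^3)^{1/r}(1+1/r)H,$$

and hence

$$\mathbb E\big(2^{j/4}V_{2^j}(\tilde\omega)\big)^r\le r^Cb_j^r.\tag{A.7}$$

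*Step 4: the maximum of $\tilde\gamma$.* Use the partitions for $j=0$, so that $m=1$ and $H=b_0$. Given a nonempty interval $I$, let $B$ be the union of the cells of $\mathcal P_U$ that meet $I$. Then $B\setminus I$ consists of two possibly empty intervals, neither containing a cell of $\mathcal P_U$. By (A.5), $\tilde\omega$ is at most $Z$ on each of them. Coherence gives $\tilde\gamma(I)\le\tilde\gamma(B)+2Z$.

There are at most $R^2$ blocks, so

$$\|\max\tilde\gamma\|_r\le R^{2/r}\max\gamma+2b_0/r\le R^{2/r}(1+2/r)\max\{\max\gamma,\,b_0\}.$$

Thus $\mathbb E(\max\tilde\gamma)^r\le r^C\big((\max\gamma)^r+b_0^r\big)$. Add (A.7) over all $j$ and use (A.2). ∎

### A.3 Main Proof

By Lemma 1, we may assume that $X$ and $Y$ are finite. Write $A=A_1\cdots A_d$, and let $<_\ell$ be the order belonging to $A_\ell$. Set

$$r=30\rho d\,\lceil\log_2(d+1)\rceil.$$

*The norm.* For $Q\subset X$ and $\mu\in\mathbb R^Y$, define

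$$N_0(Q,\mu)=\max_{q\in Q}\Big|\sum_kA(q,k)\mu(k)\Big|.$$

For $\ell\ge1$, define $N_\ell(Q,\mu)=\Lambda(\gamma,\omega)$, using the following profile on the intervals of $<_\ell$:

$$\gamma(J)=N_{\ell-1}(Q\cap J,\ \mu\mathbf 1_{Y\setminus J}),\qquad\omega(J)=N_{\ell-1}(Q\setminus J,\ \mu\mathbf 1_{Y\cap J}).\tag{A.8}$$

By induction, $N_\ell(Q,\mu)$ is a seminorm in $\mu$, is nondecreasing in $Q$, and vanishes for $Q=\emptyset$.

These properties make the profile (A.8) coherent. For the first condition, split $\mu\mathbf 1_{Y\cap J}$ over the $J_a$ and use $Q\setminus J\subset Q\setminus J_a$. For the second, split $\mu\mathbf 1_{Y\setminus I}$ over $Y\setminus B$, $J_1$ and $J_2$. Then use that $Q\cap I$ is contained in each of $Q\cap B$, $Q\setminus J_1$ and $Q\setminus J_2$.

Let $F$ be $\mathbb R^Y$ with the seminorm $N_d(X,\cdot)$, modulo its null space. Let $\Phi_Y(k)$ be the coordinate vector $e_k$, and let $\Phi_X(q)$ be the functional $\mu\mapsto\sum_kA(q,k)\mu(k)$.

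*The size.* The interval $J=\{q\}$ contains no key, so $N_\ell(\{q\},\mu)\ge N_{\ell-1}(\{q\},\mu)$. Hence $N_d(X,\mu)\ge N_0(\{q\},\mu)$. So $\Phi_X(q)$ is well defined on $F$ and has norm at most one.

Suppose that $N_{\ell-1}(Q,e_k)\le c$ for all $Q$. The profile of $e_k$ then satisfies $\gamma\le c$ and $\omega(J)\le c\,\mathbf 1[k\in J]$. Thus $V_m(\omega)\le c/\sqrt m$, and

$$N_\ell(Q,e_k)^r\le c^r\Big(1+\sum_{j\ge0}2^{-jr/4}\Big)\le3c^r.$$

Since $|A|\le1$, induction gives $\|\Phi_Y(k)\|\le3^{d/r}\le2$.

*The type.* Put $t_\ell=\sqrt r\,D^{1/r}r^{C_0\ell/r}$. We prove the following by induction on $\ell$. If $A_{\ell+1},\dots,A_d$ have rank at most $\rho$ on $Q\times K$, and the $\mu_i$ are supported on $K$, then

$$\Big\|N_\ell\Big(Q,\sum_i\varepsilon_i\mu_i\Big)\Big\|_r\le t_\ell\Big(\sum_iN_\ell(Q,\mu_i)^2\Big)^{1/2}.\tag{A.9}$$

The case $\ell=0$ is Lemma 2. For $\ell\ge1$, let $p_i$ be the profile (A.8) of $\mu_i$, and let $\tilde p$ be that of $\sum_i\varepsilon_i\mu_i$. On the rectangles $(Q\cap J)\times(K\setminus J)$ and $(Q\setminus J)\times(K\cap J)$, the factor $A_\ell$ also has rank at most $\rho$. By the induction hypothesis, Lemma 3 applies with $p=t_{\ell-1}(\sum_ip_i^2)^{1/2}$. Together with (A.1), it gives (A.9).

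For $\ell=d$ the rank condition is empty. Taking $Q=X$ and $K=Y$ gives $T_2(F)\le t_d$. Our choice of $r$ ensures that

$$d\log r\le Cr,\qquad\log D\le\rho d\log\big(e(1+r/\rho)\big)\le Cr.$$

Hence $t_d\le C\sqrt r$, which proves the theorem. ∎

## B Proof of Theorem 2

We first show that parities of $d$ thresholds shatter order $d\log d$ points. Eisenstat and Angluin (2007) found a similar logarithm for unions of concepts. We then transfer this shattering to $F$ by a $d$-parameter version of the argument of James (1964).

**Lemma 4.** *For large $d$ and $n=\lfloor\frac1{10}d\log_2d\rfloor$, there are $\theta^1,\dots,\theta^n\in\{1,\dots,n\}^d$ with the following property. For every $\sigma\in\{\pm1\}^n$, some $\phi\in\{0,\dots,n\}^d$ satisfies*

$$\sigma_i=(-1)^{\#\{\ell\,:\,\phi_\ell<\theta^i_\ell\}}\qquad(i=1,\dots,n).\tag{B.1}$$

*Proof.* Let $h=\lfloor d/2\rfloor$, so that $n\le\frac14h\log_2h$ for large $d$. Choose $\theta^1,\dots,\theta^n,\phi,\phi'$ independently and uniformly in $[0,1]^h$, and define $\sigma(\phi)$ by (B.1).

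Given $\phi$ and $\phi'$, the signs $\sigma_i(\phi)\sigma_i(\phi')$ are independent, each with mean $\pi=\prod_\ell(1-2|\phi_\ell-\phi'_\ell|)$. The factors of $\pi$ are independent, and their absolute values are uniform on $[0,1]$. Therefore

$$\mathbb P\big(\sigma(\phi)=\sigma(\phi')\big)=\mathbb E\Big(\frac{1+\pi}2\Big)^n\le2^{-n}\sum_{s=0}^n\binom ns(s+1)^{-h}.$$

In the last sum, the terms with $s\ge\sqrt h$ contribute at most $2^nh^{-h/2}\le h^{-h/4}$. Those with $1\le s<\sqrt h$ contribute at most $(n+1)^{\sqrt h}2^{-h}$. So the sum is less than 2 for large $d$.

We can thus fix the $\theta^i$, with distinct coordinates, so that the collision probability is less than $2^{1-n}$. The set $S$ of vectors $\sigma(\phi)$ then has more than $2^{n-1}$ elements. For any $\sigma$, the sets $S$ and $\sigma S$ intersect, so $\sigma$ is a product of two members of $S$. Two copies of the $h$ coordinates therefore realize every sign vector.

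Finally, replace the numbers in each coordinate by their ranks. If $d$ is odd, add an arbitrary last coordinate and take $\phi_d=n$. ∎

*Proof of Theorem 2.* Suppose first that $E_d$ has a representation in $F$, scaled so that $\|\Phi_X\|\le1$. On $\{1,\dots,N\}^d$, the matrix $G_\lambda=(E_d(\lambda q,\lambda k))_{q,k}$ tends, as $\lambda\to\infty$, to the invertible matrix $O$ in (1). Hence $G_\lambda^{-1}O$ tends to the identity. For large $\lambda$, the vectors

$$v_q=\Phi_X(\lambda q),\qquad u_k=\sum_{k'}(G_\lambda^{-1}O)_{k'k}\,\Phi_Y(\lambda k')$$

satisfy (1) with $M=2\sup\|\Phi_Y\|$. So in either case $F$ has local $d$-structure.

*Patterns.* An *$m$-pattern* $P$ is a $d$-tuple of $2m$-element sets

$$P_\ell=\{p_{\ell,1}<\dots<p_{\ell,2m}\}\subset\{1,\dots,N\}.$$

The $a$th interval of $P_\ell$ is $[p_{\ell,2a-1},p_{\ell,2a}]$. A vector $z\in F$ *fits* $P$ if

$$\langle v_q,z\rangle=(-1)^{a_1+\dots+a_d}$$

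whenever each $q_\ell$ lies in the $a_\ell$th interval of $P_\ell$. Let $c(P)$ be the infimum of the norms of such vectors. Then

$$1\le c(P)\le M(2m)^d.$$

The lower bound holds because $\|v_q\|\le1$. For the upper bound, put $w_m=(-1)^m$ and $w_a=2(-1)^a$ for $a<m$. Then $\sum_{b\ge a}w_b=(-1)^a$, so the vector

$$\sum_{a_1,\dots,a_d}w_{a_1}\cdots w_{a_d}\,u_{(p_{1,2a_1},\dots,p_{d,2a_d})}$$

fits $P$.

*Stabilization.* Fix $\delta>0$, and choose $m_0$ with $(1+\delta)^{m_0}>M(2m_0+2)^d$. For $m\le m_0+1$, color each $m$-pattern by

$$\lfloor\log_{1+\delta}c(P)\rfloor\in\{0,\dots,m_0-1\}.$$

We use the product Ramsey theorem (Graham et al., 1990). Given $d$, $m$, a number of colors and a size, it states that for large $N$ every coloring of the $m$-patterns admits sets $H_1,\dots,H_d$ of that size such that all patterns with $P_\ell\subset H_\ell$ have the same color.

Put $L=n+1$ and apply this theorem successively for $m=1,\dots,m_0+1$. For large $N$ we obtain sets $H_\ell$ of size $2L(m_0+2)$ within which all $m$-patterns have one color $e_m$, for each such $m$.

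These $m_0+1$ colors cannot be strictly increasing. Choose $m\le m_0$ with $e_{m+1}\le e_m$, and put $c=(1+\delta)^{e_m}$. Within the sets $H_\ell$, every $m$-pattern has $c(P)\ge c$, and every $(m+1)$-pattern has $c(P)<(1+\delta)c$.

*Shifted patterns.* Group each $H_\ell$ into consecutive pairs, numbered from zero. Let $P^i$ be the $(m+1)$-pattern whose $a$th interval in coordinate $\ell$ runs from the first element of pair $(a-1)L+\theta^i_\ell$ to the second element of pair $aL+\theta^i_\ell-1$. Choose $z_i$ fitting $P^i$ with $\|z_i\|\le(1+\delta)c$.

Given $\sigma\in\{\pm1\}^n$, take $\phi$ from Lemma 4. Let $P^\phi$ be the $m$-pattern whose $a$th interval in coordinate $\ell$ is spanned by pair $aL+\phi_\ell$. This interval lies in the $a$th interval of $P^i_\ell$ if $\phi_\ell<\theta^i_\ell$, and in the $(a+1)$st otherwise. By (B.1), $(-1)^d\sigma_iz_i$ fits $P^\phi$ for every $i$. So does the average of these vectors, and hence

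$$\Big\|\sum_i\sigma_iz_i\Big\|\ge nc.$$

The vectors $y_i=z_i/((1+\delta)c)$ lie in the unit ball and satisfy $\|\sum_i\sigma_iy_i\|\ge n-n\delta$ for every $\sigma$. A norming functional for this sum is at least $1-n\delta$ on each $\sigma_iy_i$. Taking $\sigma_i$ to be the sign of $a_i$ gives

$$\Big\|\sum_ia_iy_i\Big\|\ge(1-n\delta)\sum_i|a_i|.$$

Since $\delta$ was arbitrary, the theorem follows. ∎

## C Proof of Proposition 2

The intersection kernel is covered by Corollary 1. Every cost is at least one, because a normalized kernel has supremum one.

**L2 distance.** The scale cancels. We may assume that $Y$ is bounded, has at least two points, and contains the origin. Put $R=\sup_{k\in Y}\|k\|$ and $s(q)=\sup_{k\in Y}\|q-k\|$. Then $\|q\|\le s(q)$ and $R\le2s(q)$.

By Schoenberg (1938), there is a map $\psi$ from $\mathbb R^d$ into a Hilbert space with $\psi(0)=0$ and $\|\psi(x)-\psi(y)\|^2=\|x-y\|$. The Hilbert space vectors

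$$\Phi_X(q)=\frac{\big(\|q\|,\ R,\ -2\sqrt R\,\psi(q)\big)}{s(q)},\qquad\Phi_Y(k)=\Big(1,\ \frac{\|k\|}R,\ \frac{\psi(k)}{\sqrt R}\Big)$$

have inner product $\|q-k\|/s(q)$. Their squared norms are at most 13 and 3, so the cost is at most $\sqrt{39}<7$.

**Quadratic.** The normalized kernel is a product of two kernels of rank at most $d+1$, so Theorem 1 bounds its cost by $C\sqrt d$. For the lower bound, let $Y$ be the standard basis. The indicator of every nonempty subset of $Y$ is then a row. With these $m=d$ keys, the left side of (2) is at least $1/2$, so the cost is at least $\sqrt d/2$.

**Dot product and RBF, $d\le2$.** It suffices to treat $d=2$ and, by Lemma 1, a finite submatrix. After rescaling, both normalized kernels have the form

$$\exp\big(q\cdot k-c(k)-h(q)\big)\le1.$$

Let $P\subset\mathbb R^3$ be the convex hull of the finitely many points $(k_1,k_2,c(k))$. Define

$$g(t,y)=\max\{tx-z:(x,y,z)\in P\}.$$

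This function is convex in $t$ and concave in $y$. The negative logarithm of the kernel is $S_1+S_2$, where

$$S_1=g(q_1,k_2)-q_1k_1+c(k),\qquad S_2=h(q)-q_2k_2-g(q_1,k_2).$$

The first term is nonnegative by the definition of $g$. The second is nonnegative because $q_1x+q_2y-z\le h(q)$ on $P$. So, for independent standard exponential variables $\eta_1$ and $\eta_2$, the kernel equals

$$\mathbb E\,\mathbf 1[S_1\le\eta_1]\,\mathbf 1[S_2\le\eta_2].$$

Fix $\eta_1$ and $\eta_2$. By convexity, the first event says that $q_1$ lies in an interval depending on $k$. The second says that $k_2$ lies in an interval depending on $q$. The submatrix is therefore a convex combination of products of four threshold kernels. Theorem 1 and Lemma 1 bound its cost by an absolute constant.

**Dot product and RBF, $d\ge5$.** For a function $f$ on the sphere $S^2$, let $\mathcal A_\delta f(w)$ be its average over the circle $\{z:w\cdot z=\delta\}$. We use the estimate of Yao (2026, Sections 1 and 5): for every complex Banach space $F$ of nontrivial type, there are $C_F,\alpha>0$ with

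$$\|\mathcal A_\delta-\mathcal A_0\|_{L_2(S^2;F)\to L_2(S^2;F)}\le C_F|\delta|^\alpha\qquad(|\delta|\le1).\tag{C.1}$$

Complexification gives the same statement for real spaces.

Identify $\mathbb R^5\subset\mathbb R^d$ with the traceless symmetric $3\times3$ matrices. Take the keys $k_z=zz^{\mathsf T}-I/3$ for $z\in S^2$. They have equal norms, and $k_w\cdot k_z=(w\cdot z)^2-1/3$. So for either kernel and any $\lambda\ge1$, a suitable negative multiple $q_w$ of $k_w$ gives

$$\bar\kappa_Y(q_w,k_z)=e^{-\lambda(w\cdot z)^2}.$$

Suppose that $\bar\kappa_Y$ has a representation of size $M$ in a space of nontrivial type. Let $\pi:S^2\to S^2$ be a Borel map with finite range that moves each point by at most $\eta$. Apply (C.1) to the function $z\mapsto\Phi_Y(k_{\pi(z)})$, and pair the result with $w\mapsto\Phi_X(q_{\pi(w)})$ under the uniform probability measure. Letting $\eta\to0$ gives

$$1-e^{-\lambda\delta^2}\le C_FM|\delta|^\alpha.$$

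Taking $\delta=\lambda^{-1/2}$ and $\lambda\to\infty$ gives a contradiction. ∎
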